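\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{The Value of Asymmetric Transfer over Joint Regularization in Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most multi-task learning methods minimize one joint objective, a weighted sum of task losses plus a regularizer. Multi-task Gradient Descent (MGD) instead passes parameters between tasks, possibly in one direction only. In this paper, we determine what such asymmetry can be worth against all joint objectives whose weights and regularizer, convex or not, are fixed before the labels are seen. For $T$ Gaussian linear regression tasks with $d$ features, unit noise, and fixed design covariances, every algorithm using $m$ instances is matched by a joint objective using $n>m$ instances, on every task and at every parameter, up to an additive risk of
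\[
d\min\left\{\frac1n,\ \frac{1-T^{-2/d}}{n-m}\right\}.
\]
For fixed $m/n$, this is asymptotically exact as $T\to\infty$, uniformly in $d$. We also show that joint objectives force negative transfer in fixed dimension, for the squared loss and for the logistic loss with small leverages. If an equally weighted objective saves a fixed fraction of the single-task risk on every task that coincides with a given source, then its worst-case risk on the source is at least of order $T^2$ times the single-task risk. MGD achieves such a saving and leaves the source untouched.
\end{abstract}

\section{Introduction}

In multi-label learning, each instance carries $T$ labels, and predicting one label is one task \cite{zhang2014review}. Formally, task $i$ has a parameter $w_i\in\R^d$ and a cost function $f_i$ computed from $n$ instances. The simplest approach minimizes each $f_i$ separately. To exploit relations among the tasks, most methods solve
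\begin{align}\label{joint}
\min_{w_1,\dots,w_T}\ \sum_{i=1}^T\lambda_i f_i(w_i)+\Omega(w_1,\dots,w_T),
\end{align}
usually with equal weights $\lambda_i$. Graph penalties, shared features, and learned task covariances all have this form once auxiliary variables are minimized out \cite{evgeniou2004,argyriou2006,zhang2014reg,duan2023}.

Bai, Ong, He, and Gupta \cite{bai2019} proposed a different mechanism, Multi-task Gradient Descent (MGD):
\begin{align}\label{mgd}
w_i^{t+1}=\sum_{j=1}^T P_{ij}^t w_j^t-\alpha\nabla f_i(w_i^t).
\end{align}
Here the transfer coefficients $P_{ij}^t$ are nonnegative diagonal matrices with $\sum_jP_{ij}^t=I_d$. They observed that the fixed points are Nash equilibria in which task $j$ may influence task $i$ without being influenced in return, whereas a quadratic regularizer acts symmetrically. They argued that this freedom mitigates negative transfer. The argument leaves a basic question open. Does asymmetry offer something that no regularizer can offer, or would a better $\Omega$ serve every task just as well?

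In this paper, we answer the question for arbitrary $\Omega$, assuming that $\Omega$ and the weights do not depend on the labels. For Gaussian linear regression with unit noise and fixed design covariances, the answer is governed by
\[
q=T^{-2/d}.
\]
Given any algorithm using $m$ instances, some equally weighted joint objective using $n>m$ instances satisfies, for every task and parameter,
\[
\text{joint risk}\ \le\ q\cdot(\text{risk of the algorithm})+(1-q)\,\frac{d}{n-m}
\]
(Theorem~\ref{upper}). The additive term, capped at the single-task risk $d/n$, is asymptotically optimal as $T\to\infty$ with $m/n$ fixed. This includes its constant, and holds even if unequal weights are allowed (Theorem~\ref{lower}). Thus asymmetry is worth about $2\log T/(n-m)$ when $d\gg\log T$, and it is worth the entire single-task risk once $T\ge(n/m)^{d/2}$.

For MGD with label-independent coefficients, a constant factor can replace the additional data. Against equal weights, and for $d=T^{o(1)}$, a constant transfer matrix already forces the additive term $(1-o(1))(1-q)d/n$ (Corollary~\ref{cor}). Finally, in fixed dimension we show that a joint objective must harm the tasks that it uses as sources, unless they carry a constant share of the weight (Theorem~\ref{negative}). This last result also covers the logistic loss used in \cite{bai2019}, when the leverages are small.

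Section~II reviews earlier work. Section~III formulates the problem and proves the results, and Section~IV concludes.

\section{Related Work}

Earlier comparisons with joint objectives are of three kinds. The first is empirical. Asymmetric transfer was advocated in \cite{lee2016,bai2019}, while \cite{kurin2022,xin2022} found that a well regularized or well weighted sum of losses matches specialized multi-task optimizers.

The second kind proves limitations of particular model or penalty classes. Hu et al.\ \cite{hu2023} showed that weighted sums miss parts of the Pareto front of the training losses in under-parametrized linear networks. Closest to our lower bounds, Tian, Li, and Avella Medina \cite{tian2026} showed that several broad families of regularizers lose a factor $\sqrt d$ in the error caused by adversarially contaminated tasks. The limits on adaptation in \cite{hanneke2022} apply to all algorithms, and so do not separate joint objectives from the others.

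The third kind is classical decision theory. For the \emph{sum} of the risks in a Gaussian model, admissible linear rules are symmetric \cite{cohen1966}, and generalized Bayes rules form a complete class \cite{brown1971}. Posterior means are penalized least squares estimators \cite{gribonval2011}. Asymmetry is therefore worth nothing for the summed risk. Negative transfer concerns individual tasks, for which this argument gives no guarantee.

In contrast to these works, we compare risks task by task, without contamination and without any structural assumption on $\Omega$. Several of our tools are known. Lemma~\ref{potential} is the characterization of proximity operators in \cite{gribonval2020}, and Lemma~\ref{minimax} is a standard minimax argument. The upper bound combines Verd\'u's mismatched estimation formula \cite{verdu2010}, the averaging over sample sizes used in progressive mixtures \cite{yang2000}, and a linear correction related to the single-crossing property \cite{guo2011}. The estimation error of good channel codes is computed as in \cite{bustin2013}. The main new step is Lemma~\ref{reaction}. It is similar in spirit to two ideas from mechanism design, namely that implementable rules have convex potentials \cite{rochet1987} and that few agents can be pivotal \cite{alnajjar2000}.

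\section{The Value of Asymmetric Transfer}

We first define the comparison and describe joint objectives through convex potentials. We then prove the upper and lower bounds, specialize them to MGD, and turn to negative transfer.

A vector in $\R^{dT}$ consists of $T$ blocks in $\R^d$, indexed by subscripts, and $\nabla_i$ is the gradient in block $i$. We write $\|\cdot\|$ for the Euclidean norm and $X'$ for the transpose. The letter $\xi$ denotes a standard Gaussian vector. Logarithms are natural, $T\ge2$, $\ell=\log T$, and $q=T^{-2/d}$.

\subsection{Problem Formulation}

Task $i$ observes $y^i=X_iw_i^*+\varepsilon_i\in\R^n$, where all noise entries are independent standard Gaussians. The designs are deterministic, and the multi-label case is $X_1=\dots=X_T$. The matrices $H_i=X_i'X_i/n$ are invertible and are held fixed when sample sizes are compared.

We use the coordinates $w_i\mapsto H_i^{1/2}w_i$, and call the true parameter $\theta$ and the least squares estimate $z$. Then
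\begin{align}\label{model}
z=\theta+\xi/\sqrt n,\qquad f_i(w_i)=\tfrac12\|w_i-z_i\|^2+\text{const},
\end{align}
and the excess prediction error of task $i$ is $\|w_i-\theta_i\|^2$. Model \eqref{model} makes sense for every real $n>0$.

By sufficiency and Jensen's inequality, it is enough to consider deterministic functions of $z$. A \emph{learner} is a measurable map $\delta:\R^{dT}\to\R^{dT}$ whose risks
\[
R_i^n(\delta,\theta)=\E\|\delta_i(\theta+\xi/\sqrt n)-\theta_i\|^2
\]
are finite at the sample size it uses. It is \emph{joint} if there are weights $\lambda_i>0$ and a function $\Omega:\R^{dT}\to\R\cup\{\infty\}$ such that, for almost every $z$, the point $\delta(z)$ minimizes \eqref{joint} with a finite value. The weights and $\Omega$ may depend on the designs, but not on $z$.

For $0<m<n$, the value of asymmetric transfer is
\begin{align}\label{value}
V=\sup_{\delta}\ \inf_{\hat\delta\text{ joint}}\ \sup_{i,\theta}\ \big[R_i^n(\hat\delta,\theta)-R_i^m(\delta,\theta)\big].
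\end{align}
Note that the joint objective may be tailored to the learner $\delta$. We will compare $V$ with
\[
\bar V=d\min\left\{\frac1n,\ \frac{1-q}{n-m}\right\}.
\]
By rescaling, the proofs take $n=1$ and $m=\tau\in(0,1)$, and we write $R_i$ for $R_i^1$.

\subsection{The Potential Framework}

\begin{lemma}\label{potential}
A learner $\delta$ is joint with weights $\lambda$ if and only if there is a finite convex function $\Phi$ on $\R^{dT}$ with $\nabla_i\Phi=\lambda_i\delta_i$ almost everywhere, for all $i$. In that case $\Omega$ can be chosen so that the whole objective \eqref{joint} is convex.
\end{lemma}
\begin{proof}
Let $\Lambda$ multiply block $i$ by $\lambda_i$. If $\delta$ is joint, put
\[
\Phi(z)=\sup_w\big\{\langle z,\Lambda w\rangle-\tfrac12\langle w,\Lambda w\rangle-\Omega(w)\big\}.
\]
This convex function is finite almost everywhere, hence everywhere. For almost every $z$ the supremum is attained at $\delta(z)$, so $\Lambda\delta(z)$ is a subgradient at $z$.

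Conversely, take $\Omega(w)=\Phi^*(\Lambda w)-\frac12\langle w,\Lambda w\rangle$, where $\Phi^*$ is the convex conjugate. Up to a constant, \eqref{joint} becomes $\Phi^*(\Lambda w)-\langle z,\Lambda w\rangle$. This is convex, and is minimized exactly when $\Lambda w\in\partial\Phi(z)$.
\end{proof}

The next lemma reduces an upper bound to a problem in which each task has its own prior.

\begin{lemma}\label{minimax}
Let $c_1,\dots,c_T$ be real functions of $\theta$. Suppose that, for all finitely supported priors $\pi_1,\dots,\pi_T$ on $\R^{dT}$, some equally weighted joint learner satisfies $\int R_i\,d\pi_i\le\int c_i\,d\pi_i$ for all $i$. Then some equally weighted joint learner satisfies $R_i\le c_i$ for all $i$ and $\theta$. This also holds for $T=1$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the convex set of gradients of finite convex functions in $L^2(N(0,I);\R^{dT})$. This set is closed. Indeed, if the gradients converge, then their centered potentials converge in $L^2$ by the Poincar\'e inequality. By convexity, a subsequence of the potentials converges locally uniformly, and its gradients converge almost everywhere to the gradient of the limit. Each $R_i(\cdot,\theta)$ is convex and, by Fatou's lemma, lower semicontinuous.

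Let $F$ be a finite set of pairs $(i,\theta)$ containing every $(i,0)$, and let $\epsilon>0$. The set
\[
\mathcal C_{F,\epsilon}=\{\delta\in\mathcal C:\ R_i(\delta,\theta)\le c_i(\theta)+\epsilon\text{ for all }(i,\theta)\in F\}
\]
is closed, bounded, and convex, hence weakly compact. If it were empty, separation in $\R^F$ would give a probability vector $\omega$ such that
\[
\sum_{(i,\theta)\in F}\omega(i,\theta)\,[R_i(\delta,\theta)-c_i(\theta)]\ge\epsilon
\]
for every $\delta\in\mathcal C$ with finite risks. This contradicts the hypothesis for $\pi_i\propto\omega(i,\cdot)$, where $\pi_i$ is arbitrary if $\omega(i,\cdot)=0$. The sets $\mathcal C_{F,\epsilon}$ therefore have the finite intersection property, and any common element is the required learner.
\end{proof}

\subsection{Upper Bound Analysis}

\begin{theorem}\label{upper}
In model \eqref{model}, let $0<m<n$. For every learner $\delta$ there is an equally weighted joint learner $\hat\delta$ such that, for all $i$ and $\theta$,
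\begin{align}\label{main}
R_i^n(\hat\delta,\theta)\le q\,R_i^m(\delta,\theta)+(1-q)\frac{d}{n-m}.
\end{align}
Consequently, $V\le\bar V$.
\end{theorem}
\begin{proof}
Fix finitely supported priors $\pi_1,\dots,\pi_T$, and put $\bar\pi=\frac1T\sum_i\pi_i$ and $r_i=\int R_i^\tau(\delta,\theta)\,d\pi_i$. Represent the data as $z=Z_1$, where $Z_s=s\theta+B_s$ and $B$ is a Brownian motion in $\R^{dT}$. Under a prior $\pi$, the posterior mean at time $s$ is $b_s^\pi(Z_s)$, where
\[
b_s^\pi(x)=\nabla_x\log\int e^{\langle x,\theta\rangle-s\|\theta\|^2/2}\,d\pi(\theta).
\]
This is a bounded gradient of a convex function.

Let $\E_i$ denote expectation when $\theta\sim\pi_i$, and let $Q_\pi$ be the law of $Z_1$ under $\pi$. The mismatched estimation formula \cite{verdu2010} states that
\begin{align}\label{verdu}
\int_0^1\E_i\|b_s^{\bar\pi}(Z_s)-b_s^{\pi_i}(Z_s)\|^2\,ds=2\,\mathrm{KL}(Q_{\pi_i}\|Q_{\bar\pi}).
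\end{align}
(It follows from Girsanov's theorem, since $Z$ has drift $b_s^\pi(Z_s)$ in its own filtration and $Z_1$ is sufficient.) The right side is at most $2\ell$, because $Q_{\pi_i}\le TQ_{\bar\pi}$.

Let $M_i(s)=\E_i\|b_{s,i}^{\bar\pi}(Z_s)-\theta_i\|^2$. By orthogonality, $M_i(s)$ is the Bayes risk of task $i$ under $\pi_i$ at time $s$, plus the contribution of block $i$ to the integrand in \eqref{verdu}. For $s\ge\tau$ that Bayes risk is at most $r_i$. Thus
\begin{align}\label{budget}
\int_\tau^1M_i(s)\,ds\le(1-\tau)r_i+2\ell .
\end{align}

We now combine the posterior mean with the data arriving after time $s$. For $\tau\le s<1$, define
\[
\kappa_s=1-(1-q)\frac{1-s}{1-\tau}\in[q,1],\qquad
Y_s=\kappa_s\,b_s^{\bar\pi}(Z_s)+(1-\kappa_s)\frac{Z_1-Z_s}{1-s}.
\]
The increment $B_1-B_s$ is independent of $(\theta,Z_s)$, so
\[
\E_i\|Y_{s,i}-\theta_i\|^2=\kappa_s^2M_i(s)+(1-\kappa_s)^2\frac d{1-s}.
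\]
Moreover,
\[
\E[Y_s\mid Z_1=z]=\kappa_s\,\E\,b_s^{\bar\pi}\big(sz+\sqrt{s(1-s)}\,\xi\big)+(1-\kappa_s)z
\]
does not depend on $\theta$ and is the gradient of a convex function of $z$.

The function $p(s)=q/((1-\tau)\kappa_s^2)$ is a probability density on $[\tau,1]$. By Lemma~\ref{potential},
\[
\tilde\delta(z)=\int_\tau^1p(s)\,\E[Y_s\mid Z_1=z]\,ds
\]
is an equally weighted joint learner. Jensen's inequality, \eqref{budget}, and the substitution $\kappa=\kappa_s$ give
\begin{align*}
\int R_i(\tilde\delta,\theta)\,d\pi_i
&\le\frac q{1-\tau}\left[(1-\tau)r_i+2\ell+d\int_q^1\frac{1-\kappa}{\kappa^2}\,d\kappa\right]\\
&=\frac q{1-\tau}\left[(1-\tau)r_i+2\ell+d\Big(\frac1q-1+\log q\Big)\right]\\
&=q\,r_i+(1-q)\frac d{1-\tau},
\end{align*}
where the last step uses $d\log q=-2\ell$. Lemma~\ref{minimax} now yields \eqref{main}. Finally, $\Omega=0$ gives risk $d/n$ on every task, so $V\le\bar V$.
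\end{proof}

\subsection{Lower Bound Analysis}

A joint learner is a gradient, so whenever a source influences a follower, the follower influences the source. With many followers these reactions accumulate. The next lemma shows that either the sources become inaccurate or the followers cannot use them.

Split the tasks into a set $S$ of $k$ \emph{sources} and a set $F$ of $N=T-k$ \emph{followers}. Let $(J,u)$ be a finitely supported random pair with $J\in\{1,\dots,K\}$, $u\in\R^d$, and $\|u\|\le\rho$. Put
\[
b(x)=\E[u\mid u+\xi=x],\qquad M=\E\|b(u+\xi)-u\|^2 .
\]
Give the followers independent copies $(J_i,\theta_i)$ of $(J,u)$. Fix $v_1,\dots,v_K\in\R^d$ of norm at most $\rho_S$.

\begin{lemma}\label{reaction}
Let $\hat\delta$ be a joint learner, with $n=1$, in which no source has a larger weight than any follower. Suppose that:
\begin{enumerate}
\item each follower $i$ has expected risk at most $\mathcal E$ when all sources have parameter $v_{J_i}$;
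\item each source has expected risk at most $\Gamma$ when all sources have parameter $tv_a$, for every $a$ and every $t\in[0,1]$.
\end{enumerate}
Then
\begin{align}\label{react}
\sqrt{\mathcal E}\ \ge\ \sqrt M-k\rho_S\sqrt{(1+\rho^2)K\Gamma/N}.
\end{align}
\end{lemma}
\begin{proof}
Assume $M>0$, and scale the weights so that $\lambda_j\le1\le\lambda_i$ for $j\in S$ and $i\in F$. With $\Phi$ from Lemma~\ref{potential}, average out the noise of the sources:
\[
\Psi(v,z_F)=\E\,\Phi\big((v+\xi_j)_{j\in S},z_F\big)-\tfrac12\|v\|^2\sum_{j\in S}\lambda_j .
\]
Finiteness of the risks justifies differentiation under the expectation. When all sources have parameter $v$,
\[
\nabla_v\Psi=\sum_{j\in S}\lambda_j\,\E[\hat\delta_j-v\mid z_F].
\]
Let $D_a=\Psi(v_a,\cdot)-\Psi(0,\cdot)$. Integrating along the segment from $0$ to $v_a$ and using the second assumption, we obtain
\begin{align}\label{Da}
(\E D_a^2)^{1/2}\le k\rho_S\sqrt\Gamma .
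\end{align}
Set $v_0=0$, and let $e_i^a(z_F)$ be the estimate of follower $i$, averaged over the noise of the sources, when the sources have parameter $v_a$. Then
\[
\nabla_iD_a=\lambda_i(e_i^a-e_i^0).
\]

Let $U_i=b(z_i)-\theta_i$. Since $\E[U_i\mid z_F]=0$ and $e_i^0$ is a function of $z_F$,
\[
\E\langle e_i^0-\theta_i,U_i\rangle=M .
\]
On the other hand, the first assumption and the Cauchy--Schwarz inequality give
\[
\E\langle e_i^{J_i}-\theta_i,U_i\rangle\le\sqrt{\mathcal EM}.
\]
Subtracting, and integrating by parts in $\xi_i$, we find
\begin{align}\label{ibp}
M-\sqrt{\mathcal EM}\le-\lambda_i^{-1}\E\langle\nabla_iD_{J_i},U_i\rangle=\lambda_i^{-1}\E[D_{J_i}h_i],
\end{align}
where $h_i=\operatorname{div}b(z_i)-\langle\xi_i,U_i\rangle$. The first and second order Stein identities \cite{bellec2021} give
\[
\E[h_i\mid J_i,\theta_i]=0,\qquad
\E h_i^2=\E\|U_i\|^2+\E\operatorname{tr}\big[(\nabla b(z_i))^2\big].
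\]
The matrix $\nabla b$ is the posterior covariance of $u$. Its eigenvalues lie in $[0,\rho^2]$ and its expected trace is $M$. Hence $\E h_i^2\le(1+\rho^2)M$.

For fixed $a$, the variables $h_i\mathbf 1\{J_i=a\}$, $i\in F$, are independent and centered. Call their common variance $\sigma_a^2$, so that $\sum_a\sigma_a^2\le(1+\rho^2)M$. Summing \eqref{ibp} over the followers and using \eqref{Da},
\begin{align*}
N\big(M-\sqrt{\mathcal EM}\big)
&\le\sum_{a=1}^K\E\Big[D_a\sum_{i\in F}\lambda_i^{-1}h_i\mathbf 1\{J_i=a\}\Big]\\
&\le k\rho_S\sqrt{\Gamma N}\sum_{a=1}^K\sigma_a
\le k\rho_S\sqrt{\Gamma NK(1+\rho^2)M}.
\end{align*}
Division by $N\sqrt M$ proves \eqref{react}.
\end{proof}

To apply the lemma, we need a parameter $u$ that is hard to estimate alone but easy to estimate given $J$, where $J$ takes far fewer than $T$ values.

\begin{lemma}\label{code}
Fix $\tau\in[0,1)$ and $\eta\in(0,1/4)$, and write $\bar V=d\min\{1,(1-q)/(1-\tau)\}$. Every sequence of pairs $(T,d)$ with $T\to\infty$ has a subsequence along which there are a constant $\epsilon>0$ and pairs $(J,u)$ as above such that:
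\begin{enumerate}
\item $u$ lies in a coordinate subspace of dimension $d_0=O(\min\{d,\ell\})$, and $\rho^2=O(d_0)$;
\item $\log K=O(d_0)$ and $K\le T^{1-\epsilon}$;
\item $M\ge(1-4\eta)\bar V$;
\item if $\tau>0$, then $u$ can be recovered from $(J,u+\xi/\sqrt\tau)$ with probability tending to one, and if $\tau=0$, then $u$ is a function of $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $d$ is constant or tends to infinity.

Suppose first that $d$ is constant. The minimax risk for a Gaussian mean in $\R^d$ is $d$. By Lemma~\ref{minimax} for one task, some finitely supported prior has Bayes risk at least $(1-\eta)d$. Draw $u$ from this prior, and let $J$ be its index.

Now suppose $d\to\infty$. Let $d_0=\min\{d,\lfloor\beta\ell\rfloor\}$ for a large constant $\beta$. Since
\[
2\ell(1-\ell/d)\le d(1-T^{-2/d})\le2\ell,
\]
we can choose $\beta$ so that replacing $d$ by $d_0$ retains at least a fraction $1-\eta$ of $\bar V$. Along a subsequence, $T^{-2/d_0}\to q_0\in[0,1)$. Define $x$ and $P$ by
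\[
x=\frac P{1+P}=(1-\eta)\min\Big\{1,\frac{1-q_0}{1-\tau}\Big\}.
\]
Then $(1+\tau P)/(1+P)=1-(1-\tau)x>q_0$. For a small constant $\gamma>0$, set
\[
L=\Big\lceil\big(1+(1-\gamma)\tau P\big)^{d_0/2}\Big\rceil,\qquad
K=\bigg\lceil\Big(\frac{1+(1+\gamma)P}{1+(1-\gamma)\tau P}\Big)^{d_0/2}\bigg\rceil .
\]
The strict inequality above gives $K\le T^{1-\epsilon}$ for some $\epsilon>0$ and all large $T$.

Draw $KL$ independent uniform points on the sphere of radius $\rho=\sqrt{d_0P}$ in $\R^{d_0}$, arranged in $K$ groups of size $L$. Let $u$ be a uniformly chosen point and $J$ its group. We use Shannon's random coding theorem \cite{shannon1959}: for at most $e^{d_0r}$ such points, with a fixed $r<\frac12\log(1+sP)$, nearest neighbor decoding at noise variance $1/s$ has expected error probability tending to zero. It applies to each group at $s=\tau$ when $\tau>0$, and to the whole code at $s_1=1+\gamma+\gamma^2$. Fix codes for which these average error probabilities tend to zero. As $L=1$ when $\tau=0$, only the third property remains to be shown.

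Let $I(s)$ be the mutual information between $u$ and $u+\xi/\sqrt s$. Fano's inequality and the Gaussian capacity bound give
\[
I(s_1)\ge\tfrac{d_0}2\log\big(1+(1+\gamma)P\big)-o(d_0),\qquad I(1)\le\tfrac{d_0}2\log(1+P).
\]
The derivative $I'(s)$ is half the minimum mean squared error \cite{guo2005}, which is nonincreasing in $s$. Therefore
\[
M\ge\frac{2(I(s_1)-I(1))}{s_1-1}\ge d_0\,\frac{\log(1+\gamma x)}{\gamma(1+\gamma)}-o(d_0).
\]
For small $\gamma$ and large $T$ this is at least $(1-\eta)xd_0\ge(1-4\eta)\bar V$.
\end{proof}

\begin{theorem}\label{lower}
In model \eqref{model}, fix $m/n\in(0,1)$. As $T\to\infty$, uniformly in $d\ge1$,
\[
V=(1+o(1))\,d\min\left\{\frac1n,\ \frac{1-T^{-2/d}}{n-m}\right\}.
\]
The same holds if the infimum in \eqref{value} is restricted to equal weights.
\end{theorem}
\begin{proof}
By Theorem~\ref{upper}, it suffices to prove the lower bound for arbitrary weights. Take any sequence $(T,d)$ with $T\to\infty$, and pass to the subsequence of Lemma~\ref{code}. Note that $\bar V$ has order $\min\{d,\ell\}$.

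Since $\log K=O(d_0)$, there are distinct points $v_1,\dots,v_K$ in the grid $\ell^2\{1,\dots,G\}^{d_0}$ for some constant $G$. Their norms and mutual distances are at least $\ell^2$, and we may take $\rho_S=O(\ell^{5/2})$.

Define a learner $\delta$ at sample size $\tau$ as follows. It projects every $z_i$ onto $\R^{d_0}$, finds the longest projection, and finds the point $v_a$ nearest to it. It then applies the decoder of Lemma~\ref{code}, with $J=a$, to every task. All its outputs have norm at most $\rho$.

Let $\hat\delta$ be a joint learner with $R_i(\hat\delta,\theta)\le R_i^\tau(\delta,\theta)+\Delta$ for all $i$ and $\theta$. We may assume $\Delta\le\bar V=O(\ell)$. Apply Lemma~\ref{reaction} with a single source, chosen as a task of smallest weight in $\hat\delta$. Since the outputs of $\delta$ are bounded, we may take
\[
\Gamma=(\rho+\rho_S)^2+\Delta=O(\ell^5).
\]

With probability $1-o(1)$, all $T$ projected noise vectors at sample size $\tau$ have norm at most $\ell$. If the source has parameter $v_{J_i}$, then on this event $\delta$ identifies both the source and $J_i$. Its expected risk on follower $i$ is thus $o(\rho^2)=o(\bar V)$, and we may take $\mathcal E=\Delta+o(\bar V)$.

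The last term of \eqref{react} is at most $\ell^{O(1)}T^{-\epsilon/2}=o(1)$. Hence $\Delta\ge(1-4\eta-o(1))\bar V$. As the sequence and $\eta$ were arbitrary, the theorem follows.
\end{proof}

\subsection{Relation with Multi-Task Gradient Descent}

The learner in Theorem~\ref{lower} finds its source from the data, which is why no choice of weights helps. Against equal weights, MGD with constant coefficients already gives a separation.

Let $H_i=I_d$, and let $S$ be a set of $k$ sources. In \eqref{mgd}, take $\alpha=1/(k+1)$ and $P_{jj}=I_d$ for $j\in S$. For $i\notin S$, take $P_{ij}=I_d/(k+1)$ when $j\in S\cup\{i\}$. All other coefficients vanish. The iteration converges to
\begin{align}\label{star}
\delta_j=z_j\quad(j\in S),\qquad\delta_i=\frac{z_i+\sum_{j\in S}z_j}{k+1}\quad(i\notin S).
\end{align}

\begin{corollary}\label{cor}
Fix $C>1$ in model \eqref{model}.
\begin{enumerate}
\item Let $\delta$ be MGD with label-independent coefficients, step size, and initial point, run for a fixed number of iterations or to a limit that exists for all data. The coefficients may be asymmetric, time-varying, and feature-wise. Then some equally weighted joint learner on the same data satisfies, for all $i$ and $\theta$,
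\[
R_i^n(\hat\delta,\theta)\le Cq\,R_i^n(\delta,\theta)+\frac C{C-1}\,(1-q)\frac dn .
\]
\item Let $T\to\infty$ with $\log d=o(\log T)$, and let $\delta$ be \eqref{star} with $k=d\lceil\log T\rceil$. Then every equally weighted joint learner satisfies
\[
\sup_{i,\theta}\big[R_i^n(\hat\delta,\theta)-C\,R_i^n(\delta,\theta)\big]\ge(1-o(1))(1-q)\frac dn .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first part $\delta$ is affine in $z$. Its bias does not depend on the noise level, so $R_i^{n/C}(\delta,\theta)\le CR_i^n(\delta,\theta)$. Apply Theorem~\ref{upper} with $m=n/C$.

For the second part, take $n=1$, call the supremum $\Delta$, and assume $\Delta\le d$. Use Lemma~\ref{code} with $\tau=0$, and let $v_a$ be the value of $u$ when $J=a$. Under \eqref{star}, a source has risk $d$, and a follower that coincides with all sources has risk $d/(k+1)=o(1)$. Lemma~\ref{reaction} therefore applies with $\Gamma=(C+1)d$ and $\mathcal E=\Delta+o(1)$. Its last term is at most $T^{o(1)-\epsilon/2}$, and we conclude as in Theorem~\ref{lower}.
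\end{proof}

The two additive terms agree as $C$ grows. In this sense, $1-T^{-2/d}$ is the fraction of the single-task risk that MGD can save beyond equally weighted regularization. At the sizes of the six benchmarks in \cite{bai2019}, this fraction ranges from about $0.006$ to $0.14$. It tends to one when $d$ is fixed and $T$ grows, which is the regime we examine next.

\subsection{Negative Transfer Analysis}

We now allow the logistic loss as well. Let the tasks share a design $X$ of rank $d$ with rows $x_l'$. Let the labels $y_l^i\in\{0,1\}$ be independent with log-odds $x_l'w_i^*$. Use the coordinates $w\mapsto\frac12(X'X)^{1/2}w$, and put
\[
\tilde x_l=2(X'X)^{-1/2}x_l,\qquad z_i=\sum_l\big(y_l^i-\tfrac12\big)\tilde x_l,\qquad A(u)=\sum_l\log\cosh\frac{\tilde x_l'u}2 .
\]
The negative log-likelihood is $f_i(w_i)=A(w_i)-\langle z_i,w_i\rangle$, up to a constant. The \emph{leverage} of instance $l$ is $\|\tilde x_l\|^2/4$. Risks $R_i$ and joint learners are defined in these coordinates as before, with minimization required at every possible value of $z$. Model \eqref{model} with $n=1$ has the same form with $A(u)=\|u\|^2/2$.

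In both models, the law $Q_u$ of $z_i$ under $\theta_i=u$ satisfies
\begin{align}\label{family}
\frac{dQ_u}{dQ_0}(x)=e^{\langle u,x\rangle-A(u)},\qquad 0\le A(u)\le\tfrac12\|u\|^2,\qquad 0\preceq\nabla^2A\preceq I_d .
\end{align}
If the largest leverage tends to zero, then $A(u)\to\|u\|^2/2$, and hence $Q_u$ converges weakly to $N(u,I_d)$. The single-task benchmark for the risk is thus $d$. Let $\Theta_\rho=\{\theta:\max_i\|\theta_i\|\le\rho\}$.

\begin{theorem}\label{negative}
For every $d$ and $\eta\in(0,1)$ there are $c,\rho,\epsilon>0$ with the following property. Consider the Gaussian model with $n=1$, or the logistic model with all leverages at most $\epsilon$. Let $\delta$ be a joint learner for any number of tasks, and let $j$ be a task. Suppose that
\[
R_i(\delta,\theta)\le(1-\eta)d\quad\text{whenever }i\ne j,\ \theta\in\Theta_\rho,\text{ and }\theta_i=\theta_j .
\]
Then
\[
1+\sup_{\theta\in\Theta_\rho}R_j(\delta,\theta)\ \ge\ c\,\Big(\sum_{i\ne j}\lambda_i/\lambda_j\Big)^2 .
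\]
For equal weights, the right side is $c(T-1)^2$.
\end{theorem}
\begin{proof}
Suppose not. For each integer $r\ge1$, take a counterexample with $(c,\rho,\epsilon)=(r^{-8},r,1/r)$. We suppress the dependence on $r$. Write $\Gamma$ for the supremum and $W=\sum_{i\ne j}\lambda_i$, so that
\begin{align}\label{small}
\lambda_j\sqrt{1+\Gamma}\le r^{-4}W .
\end{align}
As in Lemma~\ref{potential}, $\Lambda\delta(z)$ is almost surely a subgradient of a finite convex function $\Phi$. In the logistic case, take $\Phi(z)$ to be the maximum of $\langle z,\Lambda w\rangle-\sum_i\lambda_iA(w_i)-\Omega(w)$ over the finitely many outputs $w$ of $\delta$.

\emph{Step 1: averaging over the followers.} Fix a dense sequence $u_0=0,u_1,\dots$ in $\R^d$ with $\|u_a\|\le a$. Draw $t$ uniformly from $[0,1/r]^r$. Given $t$, let the parameters $\theta_i$, $i\ne j$, be independent, equal to $u_a$ with probability $t_a$ for $1\le a\le r$, and equal to $0$ otherwise. For $v\in\{u_0,\dots,u_r\}$, set $\theta_j=v$ and define
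\[
G_v(t)=\E[\Phi(z)\mid t],\qquad
\phi_v(x)=\frac1W\sum_{i\ne j}\E\,\Phi(x,z_{-i}),\qquad
e_v(x)=\sum_{i\ne j}\frac{\lambda_i}W\,\E\,\delta_i(x,z_{-i}).
\]
Here $(x,z_{-i})$ is $z$ with block $i$ replaced by $x$, and the last two expectations include $t$. The function $\phi_v$ is finite and convex, and $e_v$ is almost surely a subgradient of it. By Jensen's inequality,
\begin{align}\label{good}
\int\|e_v-v\|^2\,dQ_v\le(1-\eta)d .
\end{align}

\emph{Step 2: the source has little influence on average.} If $z$ and $\tilde z$ differ only in block $j$, the subgradient inequality gives
\[
|\Phi(z)-\Phi(\tilde z)|\le\lambda_j\big(\|\delta_j(z)\|+\|\delta_j(\tilde z)\|\big)\|z_j-\tilde z_j\|.
\]
Take $z_j\sim Q_v$ and $\tilde z_j\sim Q_0$ independently. By \eqref{family}, $\E\|z_j-\tilde z_j\|^2\le2d+r^2$. Together with \eqref{small}, this yields
\[
\sup_t|G_v(t)-G_0(t)|\le2\lambda_j(\sqrt\Gamma+r)\sqrt{2d+r^2}=O(W/r^2).
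\]
Differentiating the product prior gives $\E\,\partial_{t_a}G_v(t)=W\int\phi_v\,d(Q_{u_a}-Q_0)$. Since $t_a$ is uniform on an interval of length $1/r$, the mean of $\partial_{t_a}(G_v-G_0)$ is at most $2r\sup|G_v-G_0|$ in absolute value. Hence, for $1\le a\le r$,
\begin{align}\label{flat}
\int(\phi_v-\phi_0)\,d(Q_{u_a}-Q_0)=O(1/r).
\end{align}

\emph{Step 3: passing to the limit.} Fix $v$ in the dense sequence, and center $\phi_v$ under $Q_v$, which does not affect \eqref{flat}. Then
\[
\int\phi_v^2\,dQ_v\le4\int\|e_v\|^2\,dQ_v .
\]
In the Gaussian case this follows from the Poincar\'e inequality. In the logistic case, resampling label $l$ decreases $\phi_v(x)$ by at most $|\langle e_v(x),\tilde x_l\rangle|$. The bound then follows from the Efron--Stein inequality and $\sum_l\tilde x_l\tilde x_l'=4I_d$. By \eqref{good}, $\phi_v$ is bounded in $L^2(Q_v)$ as $r\to\infty$.

Every open ball has $Q_v$-probability bounded away from zero for large $r$, and so contains a point where $|\phi_v|$ is bounded independently of $r$. By convexity, $\phi_v$ is locally uniformly bounded. Along a diagonal subsequence, each $\phi_v$ therefore converges locally uniformly to a finite convex function $\phi_v^\infty$.

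By \eqref{family}, $dQ_u/dQ_v$ is bounded in $L^4(Q_v)$ for each fixed $u$. H\"older's inequality shows that $\phi_v$ is bounded in $L^{3/2}(Q_u)$, so we may pass to the limit in \eqref{flat}. The continuous function $u\mapsto\E(\phi_v^\infty-\phi_0^\infty)(u+\xi)$ is thus constant. By completeness of the Gaussian location family, $\phi_v^\infty-\phi_0^\infty$ is constant. All the limits therefore have the same gradient $g=\nabla\phi_0^\infty$.

If convex functions converge locally uniformly and $x_r\to x$, then their subgradients at $x_r$ converge to the gradient of the limit at $x$, whenever it exists \cite[Theorem~24.5]{rockafellar1970}. Weak convergence of $Q_v$ and Fatou's lemma turn \eqref{good} into
\[
\E\|g(v+\xi)-v\|^2\le(1-\eta)d .
\]
This holds on a dense set of $v$, and hence for all $v$ by Fatou's lemma again. It contradicts the fact that the minimax risk is $d$.
\end{proof}

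For the squared loss, equal weights, and $\eta\le1/2$, the order $T^2$ is exact. The potential $\Phi=\frac14\sum_{i\ne j}\|z_i+z_j\|^2$ defines a joint learner with risk $d/2$ on every task that coincides with task $j$. Its risk on task $j$ is $O(T^2)$ over $\Theta_\rho$.

MGD avoids this conflict. With the single source $j$, the rule \eqref{star} has
\[
R_j=d,\qquad R_i=\tfrac12d+\tfrac14\|\theta_i-\theta_j\|^2\quad(i\ne j)
\]
for every $T$. For the logistic loss, add $\frac\mu2\|w_i\|^2$ to each cost, with $0<\mu<1$, and run the same iteration in the coordinates above. Its outputs are bounded by a constant, depending on $\mu$, times $\|z_i\|+\|z_j\|$. As the leverages vanish, they approach $w_j=z_j/(1+\mu)$ and $w_i=(z_i+w_j)/(2+\mu)$. Taking first $\mu$ and then the leverages small, the risks on $\Theta_\rho$ come arbitrarily close to the displayed values, again for every $T$.

\section{Conclusion}

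In this paper, we determined the worst-case advantage of arbitrary transfer over joint regularization in Gaussian multi-task regression, for many tasks and a fixed proportion of additional data. The advantage is logarithmic in $T$ when features are plentiful, and it reaches the whole single-task risk at $T=(n/m)^{d/2}$. In fixed dimension, the one-way transfer of MGD provides a protection for its sources that no equally weighted joint objective can combine with the same benefit to the followers.

The results have three limits. The regularizer of Theorem~\ref{upper} is shown to exist, but we give no efficient construction. The lower bounds do not cover weights or regularizers selected from the labels outside the minimization, as in cross-validation. For the logistic loss we proved only the negative transfer bound, and an analogue of Theorem~\ref{upper} remains open.

\end{document}
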